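\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^{+}}

\begin{document}

\title[The limit theorem for free additive convolution]
{A short proof of the limit theorem for free additive convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chistyakov and G\"otze showed that the row sums of a free infinitesimal
array converge to a given freely infinitely divisible law under exactly
the conditions known from classical probability. We give a short proof.
It rests on one inequality: for a measure close to $\delta_{0}$, the
Voiculescu transform differs from $z-1/G(z)$, where $G$ is the Cauchy
transform, by a small multiple of the imaginary part of $z-1/G(z)$,
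throughout a fixed truncated cone. The proof uses neither subordination
nor the continuity and approximation theorems for Voiculescu transforms.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ and $\nu$ be the laws of two real random variables. The law of
their sum is the classical convolution $\mu*\nu$ if the variables are
independent, and the free additive convolution $\mu\boxplus\nu$ if they
are free. We consider arrays $\{\mu_{nk}:n\geq1,\,1\leq k\leq k_{n}\}$ of
probability measures on $\R$ which are \emph{infinitesimal}, that is,
\[
\max_{1\leq k\leq k_{n}}\mu_{nk}(\{|t|\geq\varepsilon\})\longrightarrow0
\qquad(n\to\infty)
\]
for each $\varepsilon>0$. Given real constants $c_{n}$, the problem is to
decide when the measures
\[
\mu_{n}=\mu_{n1}*\cdots*\mu_{nk_{n}}*\delta_{c_{n}},\qquad
\nu_{n}=\mu_{n1}\boxplus\cdots\boxplus\mu_{nk_{n}}\boxplus\delta_{c_{n}}
\]
converge weakly to a prescribed law.

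For $\mu_{n}$, the possible limits are the infinitely divisible laws, and
the criterion for convergence is due to Gnedenko; see \cite{GK,Petrov}.
Bercovici and Pata identified the possible limits of $\nu_{n}$ as the
$\boxplus$-infinitely divisible laws \cite{BP00}. They also discovered
that the classical and free convergence problems are equivalent when the
measures in each row are equal \cite{BP99}. Chistyakov and G\"otze
\cite{CG} established this equivalence for all infinitesimal arrays, by
means of subordination functions.

A proof without subordination was given by Bercovici and Wang \cite{BW}.
It starts from three earlier results on the Voiculescu transform
$\phi_{\mu}$: the existence of a common domain \cite{BP00}, an
approximation by $z^{2}G_{\mu}(z)-z$, where $G_{\mu}$ is the Cauchy
transform \cite{BP99}, and a continuity theorem which requires
$\phi_{\nu_{n}}(iy)=o(y)$ uniformly in $n$ \cite{BP96}. To sum the errors
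of approximation along a row, one bounds real parts by imaginary parts,
which is possible after centering. The constant in that bound grows with
$y$, so the uniform condition needs a second comparison with correction
terms. Wang \cite{Wang} later adapted the method to Boolean convolution,
which is linearized by $E_{\mu}(z)=z-1/G_{\mu}(z)$ \cite{SW}, and showed
that the Boolean problem is equivalent to the other two.

Our proof begins by comparing $\phi_{\mu}$ with $E_{\mu}$. Lemma
\ref{lem:key} states that, on a fixed truncated cone,
\[
|\phi_{\mu}(z)-E_{\mu}(z)|\leq32\,|E_{\mu}(i)|\,|\Im E_{\mu}(z)|
\qquad\text{provided that }|E_{\mu}(i)|<\tfrac{1}{32}.
\]
No centering is involved, and the constant does not depend on $z$. Since
$\Im E_{\mu}\leq0$ for every $\mu$, these inequalities can simply be added
along a row. As a result, the three results just mentioned, the correction
terms, and the tightness estimates of \cite{BW} are not needed. Centering
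enters only at the end, at one point $z$ at a time. From free probability
we use just the definition and additivity of $\phi_{\mu}$ and the formula
defining the limit law. As in \cite{CG,BW}, Gnedenko's criterion for
$\mu_{n}$ is quoted.

Several ingredients come from earlier work. The Nevanlinna representation
and Rouch\'e's theorem are used to invert $1/G_{\mu}$ in
\cite[Section 4]{CG}. Lemma \ref{lem:center} is a form of the centering
estimate of that section and of \cite[Lemma 3.1]{BW}, and identity
\eqref{eq:Nn} is taken from \cite{BW}. Proposition \ref{prop:main} amounts
to Wang's equivalence of free and Boolean convergence; the point here is to
prove it directly and deduce the free limit theorem from it. Finally,
\eqref{eq:pick} is a version of the Schwarz--Pick inequality. A related
estimate on the disk appears in \cite[Lemma 3.1]{Wang}, and Soong and
Hasebe \cite{SH} apply the Schwarz--Pick lemma to $-E_{\mu}$ in their study
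of monotone convolution powers.

Section 2 recalls the transforms and proves the inequality above. Section 3
derives the limit theorem, Theorem \ref{thm:main}.

\section{Preliminaries}

We write $\mathcal{M}$ for the set of Borel probability measures on $\R$
and $\Cp$ for the open upper half-plane. Weak convergence of finite
measures is tested against bounded continuous functions. For
$\mu\in\mathcal{M}$ and $z\in\Cp$, put
\[
G_{\mu}(z)=\int_{\R}\frac{d\mu(t)}{z-t},\qquad
F_{\mu}(z)=\frac{1}{G_{\mu}(z)},\qquad E_{\mu}(z)=z-F_{\mu}(z).
\]
Weak convergence in $\mathcal{M}$ implies pointwise convergence of Cauchy
transforms. Conversely, if $\rho_{n},\rho\in\mathcal{M}$ and
$G_{\rho_{n}}\to G_{\rho}$ on a set with an accumulation point in $\Cp$,
then $\rho_{n}\to\rho$ weakly. This is the Stieltjes continuity theorem;
see \cite[Theorem 5.8]{FK}.

For $\gamma\in\R$ and a finite positive Borel measure $\sigma$ on $\R$
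(possibly zero), set
\[
N_{\gamma,\sigma}(z)=\gamma+\int_{\R}\frac{1+tz}{z-t}\,d\sigma(t),
\qquad z\in\Cp,
\]
and let $\mathcal{N}$ be the class of these functions. By Nevanlinna's
theorem \cite[Chapter 3]{Akhiezer}, an analytic function $H$ on $\Cp$ with
$\Im H\leq0$ can be written as $H(z)=N_{\gamma,\sigma}(z)-bz$ for a unique
triple $(\gamma,\sigma,b)$ with $b\geq0$, and
$b=-\lim_{y\to\infty}H(iy)/(iy)$. Taking $H=-F_{\mu}$, we see that
$E_{\mu}\in\mathcal{N}$.

Let $N=N_{\gamma,\sigma}$. We record three consequences of the identities
\[
\frac{1+tz}{z-t}=t+\frac{1+t^{2}}{z-t}=-z+\frac{1+z^{2}}{z-t}.
\]
First,
\begin{equation}\label{eq:im}
-\frac{\Im N(z)}{\Im z}=\int_{\R}\frac{1+t^{2}}{|z-t|^{2}}\,d\sigma(t),
\end{equation}
so that $|\Im N(iy)|/y$ decreases to zero as $y\uparrow\infty$. Second, if
$|u|\leq\frac12\Im z$, then $|z+u-t|\geq\frac12|z-t|$ for all real $t$, and
hence
\begin{equation}\label{eq:pick}
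|N(z+u)-N(z)|\leq\int_{\R}\frac{|u|\,(1+t^{2})}{|z+u-t|\,|z-t|}\,d\sigma(t)
\leq\frac{2|u|}{\Im z}\,|\Im N(z)|.
\end{equation}
Third, on the truncated cone
\[
\Gamma=\{z:\ \Im z>1,\ |z|<2\Im z\}
\]
the kernel has modulus at most $|z|+(1+|z|^{2})/\Im z\leq7\Im z$. Since
$N(i)=\gamma-i\sigma(\R)$, this gives
\begin{equation}\label{eq:growth}
|N(z)|\leq8\,|N(i)|\,\Im z,\qquad z\in\Gamma.
\end{equation}

The next lemma is standard (compare \cite[Theorem 5.2.1]{Sch}); we include
its proof for completeness.

\begin{lem}\label{lem:nev}
If $\gamma_{n}\to\gamma$ and $\sigma_{n}\to\sigma$ weakly, then
$N_{\gamma_{n},\sigma_{n}}\to N_{\gamma,\sigma}$ pointwise on $\Cp$.
Conversely, if $N_{\gamma_{n},\sigma_{n}}\to N_{\gamma,\sigma}$ pointwise
on a set $S\subset\Cp$ with an accumulation point in $\Cp$, then
$\gamma_{n}\to\gamma$ and $\sigma_{n}\to\sigma$ weakly.
\end{lem}

\begin{proof}
The function $t\mapsto(1+tz)/(z-t)$ is continuous on the compact space
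$\R\cup\{\infty\}$, with value $-z$ at $\infty$. This gives the first
assertion. For the second, convergence at one point of $S$ shows, by
\eqref{eq:im}, that $\sigma_{n}(\R)$ is bounded, and then that $\gamma_{n}$
is bounded. Regard the $\sigma_{n}$ as measures on $\R\cup\{\infty\}$, and
let $(\gamma',\sigma'+b\delta_{\infty})$, with $\sigma'$ carried by $\R$,
be a subsequential limit of $(\gamma_{n},\sigma_{n})$. Then
$N_{\gamma',\sigma'}(z)-bz=N_{\gamma,\sigma}(z)$ on $S$, hence on $\Cp$,
and so $(\gamma',\sigma',b)=(\gamma,\sigma,0)$. By compactness,
$\gamma_{n}\to\gamma$ and $\sigma_{n}\to\sigma$ weakly on
$\R\cup\{\infty\}$. As the limit has no mass at $\infty$, the convergence
is also weak on $\R$.
\end{proof}

We now recall the facts about free convolution that we need; see \cite{V}
for compactly supported measures and \cite{BV} for the general case. The
\emph{Voiculescu transform} $\phi_{\mu}(z)=F_{\mu}^{-1}(z)-z$ is defined
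and analytic for $z\in\Gamma$ with $|z|$ large, and
$\phi_{\mu}(z)=o(|z|)$ as $z\to\infty$ in $\Gamma$. Thus
\begin{equation}\label{eq:inverse}
F_{\mu}(z+\phi_{\mu}(z))=z,\qquad\phi_{\mu}(F_{\mu}(iy))=iy-F_{\mu}(iy)
\end{equation}
for large $z\in\Gamma$ and large $y>0$, the thresholds depending on $\mu$.
For large $z\in\Gamma$ one has
$\phi_{\mu\boxplus\nu}(z)=\phi_{\mu}(z)+\phi_{\nu}(z)$ and
$\phi_{\delta_{c}}(z)=c$. Free convolution with $\delta_{c}$ is translation
by $c$.

Each pair $(\gamma,\sigma)$ determines a $\boxplus$-infinitely divisible
law $\nu_{\boxplus}^{\gamma,\sigma}$, whose Voiculescu transform is
$N_{\gamma,\sigma}$, and a $*$-infinitely divisible law
$\nu_{*}^{\gamma,\sigma}$, whose Fourier transform at $s\in\R$ is
\[
\exp\left[i\gamma s+\int_{\R}\left(e^{ist}-1-\frac{ist}{1+t^{2}}\right)
\frac{1+t^{2}}{t^{2}}\,d\sigma(t)\right].
\]
The integrand is given the value $-s^{2}/2$ at $t=0$.

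The following inequality is our main tool.

\begin{lem}\label{lem:key}
Let $\mu\in\mathcal{M}$, and suppose that $\varepsilon=32|E_{\mu}(i)|<1$.
Then $\phi_{\mu}$ extends analytically to $\Gamma$, and
\[
|\phi_{\mu}(z)-E_{\mu}(z)|\leq\varepsilon\,|\Im E_{\mu}(z)|,
\qquad z\in\Gamma.
\]
\end{lem}

\begin{proof}
Fix $z\in\Gamma$ and put $y=\Im z$. By \eqref{eq:pick} and
\eqref{eq:growth},
\[
|E_{\mu}(z+u)|\leq2|E_{\mu}(z)|\leq\varepsilon y/2<y/2,\qquad|u|\leq y/2.
\]
By Rouch\'e's theorem, the function $u-E_{\mu}(z+u)=F_{\mu}(z+u)-z$ has
exactly one zero $u(z)$ in the disk $|u|<y/2$, and this zero is simple. The
implicit function theorem shows that $u(z)$ is analytic on $\Gamma$, and
uniqueness together with \eqref{eq:inverse} shows that $u(z)=\phi_{\mu}(z)$
for large $z$. Since $u(z)=E_{\mu}(z+u(z))$, we have
$|u(z)|\leq\varepsilon y/2$. A second use of \eqref{eq:pick} now gives
\[
|u(z)-E_{\mu}(z)|=|E_{\mu}(z+u(z))-E_{\mu}(z)|
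\leq\varepsilon\,|\Im E_{\mu}(z)|.\qedhere
\]
\end{proof}

\section{Proof of the Main Result}

Throughout this section, $\{\mu_{nk}\}\subset\mathcal{M}$ is an
infinitesimal array, $\{c_{n}\}$ is a real sequence, and $\mu_{n}$,
$\nu_{n}$ are as in the introduction. Sums and maxima over $k$ run from $1$
to $k_{n}$. However one measure is chosen from each row, the resulting
sequence tends weakly to $\delta_{0}$. Since $E_{\delta_{0}}=0$, it follows
that
\begin{equation}\label{eq:small}
\lim_{n\to\infty}\max_{k}|E_{\mu_{nk}}(z)|=0,\qquad z\in\Cp.
\end{equation}
For complex sequences, we write $p_{n}\sim q_{n}$ if $p_{n}=(1+o(1))q_{n}$.
In that case, if either sequence converges, both converge to the same
limit.

\begin{prop}\label{prop:main}
The measures $\nu_{n}$ converge weakly to
$\nu=\nu_{\boxplus}^{\gamma,\sigma}$ if and only if the functions
\[
B_{n}=c_{n}+\sum_{k}E_{\mu_{nk}}\in\mathcal{N}
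\]
converge to $N=N_{\gamma,\sigma}$ pointwise on $\Cp$.
\end{prop}

\begin{proof}
The numbers $\varepsilon_{n}=32\max_{k}|E_{\mu_{nk}}(i)|$ tend to zero, and
after discarding finitely many rows we may assume that $\varepsilon_{n}<1$.
Apply Lemma \ref{lem:key} to each $\mu_{nk}$ and add. Because all the
$\Im E_{\mu_{nk}}$ have the same sign, we find that $\phi_{\nu_{n}}$
extends analytically to $\Gamma$ and
\begin{equation}\label{eq:sum}
|\phi_{\nu_{n}}(z)-B_{n}(z)|\leq\varepsilon_{n}|\Im B_{n}(z)|,
\qquad z\in\Gamma.
\end{equation}

Suppose that $\nu_{n}\to\nu$ weakly. A weakly convergent sequence is tight,
so
\[
\sup_{n}|iyG_{\nu_{n}}(iy)-1|
\leq\sup_{n}\int_{\R}\frac{|t|}{|iy-t|}\,d\nu_{n}(t)\longrightarrow0
\qquad(y\to\infty).
\]
Hence there is $y_{0}>0$ such that $z_{n}=F_{\nu_{n}}(iy)$ lies in $\Gamma$
for all $n$ and all $y>y_{0}$. Put $z=F_{\nu}(iy)$. By \eqref{eq:inverse},
the identities
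\[
\phi_{\nu_{n}}(z_{n})=iy-z_{n},\qquad N(z)=iy-z
\]
hold for large $y$. Both sides are real analytic in $y$, so they hold for
all $y>y_{0}$. Fix such a $y$. Then $z_{n}\to z$, and therefore
$\phi_{\nu_{n}}(z_{n})\to N(z)$. By \eqref{eq:sum} and \eqref{eq:pick},
\[
\phi_{\nu_{n}}(z_{n})\sim B_{n}(z_{n})\sim B_{n}(z).
\]
Thus $B_{n}\to N$ on the nonconstant curve $\{F_{\nu}(iy):y>y_{0}\}$, and
so on all of $\Cp$ by Lemma \ref{lem:nev}.

Conversely, suppose that $B_{n}\to N$ pointwise. Choose $y_{0}>1$ with
$|\Im N(iy_{0})|<y_{0}/2$. For large $n$ we also have
$|\Im B_{n}(iy_{0})|<y_{0}/2$. For these $n$ and all $y>y_{0}$, the
monotonicity noted after \eqref{eq:im} and inequality \eqref{eq:sum} give
\[
|\Im N(iy)|<y/2,\qquad|\Im\phi_{\nu_{n}}(iy)|\leq2|\Im B_{n}(iy)|<y.
\]
So $w=iy+N(iy)$ and $w_{n}=iy+\phi_{\nu_{n}}(iy)$ lie in $\Cp$. By
\eqref{eq:inverse},
\[
G_{\nu_{n}}(w_{n})=\frac{1}{iy}=G_{\nu}(w)
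\]
for large $y$, and again this extends to all $y>y_{0}$ by analyticity. Fix
such a $y$. By \eqref{eq:sum} we have $w_{n}\to w$, whence
\[
|G_{\nu_{n}}(w)-G_{\nu}(w)|=|G_{\nu_{n}}(w)-G_{\nu_{n}}(w_{n})|
\leq\frac{|w-w_{n}|}{\Im w\,\Im w_{n}}\longrightarrow0.
\]
Thus $G_{\nu_{n}}\to G_{\nu}$ on the nonconstant curve
$\{iy+N(iy):y>y_{0}\}$, and $\nu_{n}\to\nu$ weakly.
\end{proof}

It remains to put this criterion into its classical form. Let
\[
a_{nk}=\int_{|t|<1}t\,d\mu_{nk}(t),
\]
and let $\overline{\mu}_{nk}$ be the image of $\mu_{nk}$ under
$t\mapsto t-a_{nk}$. For every $\varepsilon>0$ we have
$|a_{nk}|\leq\varepsilon+\mu_{nk}(\{|t|\geq\varepsilon\})$. Hence
$\max_{k}|a_{nk}|\to0$, and the array $\{\overline{\mu}_{nk}\}$ is
infinitesimal. Put
\[
f_{nk}(z)=\int_{\R}\frac{zx}{z-x}\,d\overline{\mu}_{nk}(x)
=z^{2}G_{\overline{\mu}_{nk}}(z)-z,\qquad z\in\Cp.
\]

\begin{lem}\label{lem:center}
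If $|a_{nk}|\leq1/2$ and $z\in\Cp$, then
\[
|f_{nk}(z)|\leq\frac{(2|z|+2)^{2}}{\Im z}\,\bigl(-\Im f_{nk}(z)\bigr).
\]
\end{lem}

\begin{proof}
Drop the indices, and write $x=t-a$, $q=|x|/|z-x|$ and $C=2|z|+2$. We have
$zx/(z-x)=x+x^{2}/(z-x)$ and
$\int_{|t|<1}x\,d\mu(t)=a\,\mu(\{|t|\geq1\})$. Therefore
$-\Im f(z)=\Im z\int q^{2}\,d\mu$, and
\[
f(z)=\int_{|t|<1}\frac{x^{2}}{z-x}\,d\mu(t)
+\int_{|t|\geq1}\left(a+\frac{zx}{z-x}\right)d\mu(t).
\]
In the first integral $|x|\leq3/2$, so the integrand has modulus
$|z-x|q^{2}\leq Cq^{2}$. In the second $|x|\geq1/2$, so $Cq\geq1$, and the
integrand has modulus at most $\frac12+\frac12Cq\leq C^{2}q^{2}$. Hence
$|f(z)|\leq C^{2}\int q^{2}\,d\mu$.
\end{proof}

\begin{thm}\label{thm:main}
Let $\{\mu_{nk}\}\subset\mathcal{M}$ be an infinitesimal array, let $c_{n}$
and $\gamma$ be real numbers, and let $\sigma$ be a finite positive Borel
measure on $\R$. Define
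\[
d\sigma_{n}(t)=\sum_{k}\frac{t^{2}}{1+t^{2}}\,d\overline{\mu}_{nk}(t),
\qquad
\gamma_{n}=c_{n}+\sum_{k}\left[a_{nk}
+\int_{\R}\frac{t}{1+t^{2}}\,d\overline{\mu}_{nk}(t)\right].
\]
Then these three conditions are equivalent:
\begin{enumerate}
\item $\mu_{n1}\boxplus\cdots\boxplus\mu_{nk_{n}}\boxplus\delta_{c_{n}}
\to\nu_{\boxplus}^{\gamma,\sigma}$ weakly;
\item $\mu_{n1}*\cdots*\mu_{nk_{n}}*\delta_{c_{n}}
\to\nu_{*}^{\gamma,\sigma}$ weakly;
\item $\sigma_{n}\to\sigma$ weakly and $\gamma_{n}\to\gamma$.
\end{enumerate}
\end{thm}

\begin{proof}
Gnedenko's criterion is the statement that (2) and (3) are equivalent; see
\cite[Chapter 4]{GK} or \cite[Chapter IV]{Petrov}.

The measure in (1) is unchanged when $\mu_{nk}$ is replaced by
$\overline{\mu}_{nk}$ and $c_{n}$ by
$\overline{c}_{n}=c_{n}+\sum_{k}a_{nk}$. By Proposition \ref{prop:main},
condition (1) therefore holds exactly when
\[
\overline{B}_{n}=\overline{c}_{n}+\sum_{k}E_{\overline{\mu}_{nk}}
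\]
tends to $N_{\gamma,\sigma}$ pointwise on $\Cp$. By Lemma \ref{lem:nev},
condition (3) holds exactly when $N_{n}=N_{\gamma_{n},\sigma_{n}}$ does. So
it suffices to show that $\overline{B}_{n}(z)\sim N_{n}(z)$ for each fixed
$z\in\Cp$.

Integrating
$\frac{zt}{z-t}=\frac{t}{1+t^{2}}+\frac{1+tz}{z-t}\cdot\frac{t^{2}}{1+t^{2}}$
with respect to $\overline{\mu}_{nk}$ and summing, we get
\begin{equation}\label{eq:Nn}
N_{n}(z)=\overline{c}_{n}+\sum_{k}f_{nk}(z).
\end{equation}
The formulas $f_{nk}(z)=z^{2}G_{\overline{\mu}_{nk}}(z)-z$ and
$E_{\overline{\mu}_{nk}}(z)=z-1/G_{\overline{\mu}_{nk}}(z)$ give
\[
f_{nk}(z)-E_{\overline{\mu}_{nk}}(z)
=\frac{1}{z}\,E_{\overline{\mu}_{nk}}(z)\,f_{nk}(z).
\]
Hence, by Lemma \ref{lem:center} and \eqref{eq:Nn}, for large $n$ we have
\[
|N_{n}(z)-\overline{B}_{n}(z)|\leq\frac{(2|z|+2)^{2}}{|z|\,\Im z}\,
\max_{k}|E_{\overline{\mu}_{nk}}(z)|\;|\Im N_{n}(z)|.
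\]
The maximum tends to zero by \eqref{eq:small}, applied to the array
$\{\overline{\mu}_{nk}\}$. Thus $\overline{B}_{n}(z)\sim N_{n}(z)$.
\end{proof}

\end{document}
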